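# Conjugacy and the Dirichlet Process: a Short Proof When the Support Has at Least Three Points

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** James, Lijoi and Prünster characterized the Dirichlet process by its conjugacy within the class of normalized homogeneous random measures with independent increments. We give a short, self-contained proof for every parameter measure, atomic or not, whose support has at least three points. The proof needs only that the posterior after a single observation belong to the class with positive probability. Parameter measures made of exactly two atoms are not covered, and we show that the original proof does not cover them either.

*Key words:* Bayesian non-parametrics, conjugacy, constant regression, Dirichlet process, size-biasing, subordinator

## 1. Introduction

Ferguson (1973) obtained the Dirichlet process by dividing a Gamma process by its total mass, and proved that its posterior is again a Dirichlet process. Kingman (1975) normalized a stable subordinator instead, and Regazzini *et al.* (2003) turned this construction into a general class of priors. According to theorem 1 of James *et al.* (2006), no homogeneous member of that class other than the Dirichlet process is conjugate. See Lijoi *et al.* (2026) for a recent review.

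We first fix the notation. Let $\alpha$ be a finite non-null measure on $\mathbb R$ and put $P_0=\alpha/\alpha(\mathbb R)$. Take a driftless subordinator with Laplace exponent
$$\psi(u)=\int_0^\infty(1-e^{-uv})\,\nu(dv),\qquad \nu(\mathbb R^+)=\infty .$$
The time change $t=\alpha((-\infty,x])$ turns it into a random measure $\mu$ whose values on disjoint sets are independent and satisfy
$$\mathbb E\big[e^{-u\mu(B)}\big]=e^{-\alpha(B)\psi(u)}. \tag{1}$$
Almost surely, $\mu(B)$ is positive if $\alpha(B)>0$ and zero otherwise. The random probability measure $\tilde P=\mu/\mu(\mathbb R)$ is a *normalized homogeneous random measure with independent increments* (normalized HRMI). We write $\mathscr P$ for the class of laws obtained as $\alpha$ and $\nu$ vary. The choice $\psi(u)=\log(1+u)$ gives the Dirichlet process with parameter $\alpha$.

The proof of James *et al.* (2006) derives the one-step predictive distribution from the second moments of $\tilde P$. It then assumes conjugacy at every sample size and finds all the predictive distributions by induction. The conclusion comes from the predictive characterization of the Dirichlet process in Regazzini (1978) and Lo (1991). We know of no other proof.

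The purpose of this note is to give a proof that uses none of those steps. One observation size-biases the prior. If the result is a normalized HRMI with Laplace exponent $\phi$, then $1/\phi'$ turns out to be affine, and this identifies the Gamma process. The argument requires at least three points in the support of $\alpha$. One point is a trivial case. Two points are allowed by the printed statement of James *et al.* (2006), but neither their proof nor ours settles that case.

The passage from a constant regression to a differential equation for a transform is a classical idea, going back to Lukacs (1955). The version used here, with a reciprocal, is close to that of Wesołowski (1990), and we carry it out in full. Last (2018) and Dello Schiavo & Lytvynov (2023) also characterize the Dirichlet process through one size-biased draw. They prescribe the form of the update, whereas here only membership of $\mathscr P$ is assumed.

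Section 2 describes the effect of one observation. Section 3 states the characterization and discusses the two-point case. The proofs are in the appendices.

## 2. Size-biasing of a normalized HRMI

Given $\tilde P$, let $X_1,X_2,\ldots$ be independent with distribution $\tilde P$. By a *partition* we mean a finite Borel partition $B_1,\ldots,B_k$ of $\mathbb R$ in which every cell has positive $\alpha$-measure. We write
$$W_i=\tilde P(B_i),\qquad W=(W_1,\ldots,W_k),\qquad p_i=P_0(B_i).$$

**Proposition 1**

*Let $\tilde P$ be a normalized HRMI. For every partition, every Borel set $C\subset B_j$ and every measurable $f\ge0$,*
$$\mathbb E\big[\tilde P(C)f(W)\big]=\frac{P_0(C)}{p_j}\,\mathbb E\big[W_jf(W)\big]. \tag{2}$$
*Consequently $X_1$ has distribution $P_0$ and, for $\alpha$-almost every $x\in B_j$, the law of $W$ given $X_1=x$ has density $w_j/p_j$ with respect to the prior law of $W$.*

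Thus an observation informs us about $W$ only through the cell in which it falls. This is a standard property of subordinators. We prove it in appendix A by differentiating (1), the device that James *et al.* (2006) use to compute the prior mean.

## 3. Characterization of the Dirichlet process

When we say that a posterior belongs to $\mathscr P$, both its parameter measure and its Lévy measure may depend on the data in any way.

**Theorem 1**

*Let $\tilde P$ be a normalized HRMI such that the support of $\alpha$ does not consist of exactly two points. The following are equivalent.*

(i) *$\tilde P$ is a Dirichlet process.*

(ii) *For every $n\ge1$, the posterior distribution of $\tilde P$ given $X_1,\ldots,X_n$ belongs to $\mathscr P$ almost surely.*

(iii) *The set of points $x$ for which the posterior distribution of $\tilde P$ given $X_1=x$ belongs to $\mathscr P$ is not $\alpha$-null.*

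The equivalence of (i) and (ii) is the characterization of James *et al.* (2006). Condition (iii) strengthens it: under the assumption on the support, any other normalized HRMI leaves the class at the first observation, almost surely.

*Example.* Let $\psi(u)=u^\gamma$ with $0<\gamma<1$, and suppose that there is a partition with three cells. For $r>0$, each of $W_2/W_1$ and $W_3/(W_1+W_2)$ has a finite moment of order $r$ exactly when $r<\gamma$. Under a Dirichlet distribution with parameters $(a_1,a_2,a_3)$, the two thresholds would be the distinct numbers $a_1$ and $a_1+a_2$. So the normalized stable process is not a Dirichlet process, and its posterior given $X_1$ is almost surely outside $\mathscr P$.

We now turn to the excluded case. The induction in appendix B of James *et al.* (2006) starts by equating the coefficients of $\alpha$, $\delta_{x_1}$ and $\delta_{x_2}$ in two expressions for a predictive distribution. If $\alpha$ has two-point support, these three measures are linearly dependent and the step is not justified.

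The step cannot be repaired with the same ingredients. That proof uses membership of $\mathscr P$ only to ensure that the prior and each posterior have a one-step predictive distribution of the form
$$\mathbb P(X_2\in\cdot\mid X_1)=(1-I)\,\mathbb P(X_1\in\cdot)+I\,\delta_{X_1} \tag{3}$$
for some constant $I$. Now let $\tilde P=V\delta_1+(1-V)\delta_0$, where $V$ is *any* non-degenerate random variable in $(0,1)$, with mean $p$. With $I=\operatorname{var}(V)/\{p(1-p)\}$, one has
$$\mathbb P(X_2=1\mid X_1=1)=(1-I)p+I,\qquad \mathbb P(X_2=1\mid X_1=0)=(1-I)p .$$
Hence (3) holds for this prior, and likewise for all its posteriors, whether or not $V$ has a Beta distribution.

## 4. Concluding remarks

When the support of $\alpha$ has at least three points, conjugacy of a normalized HRMI is decided by the first observation. The third point supplies an independent factor that can be cancelled, in passing from (5) to (6) below. Johnson's sufficientness characterization of Dirichlet priors similarly needs three categories (Zabell, 1982). We do not know whether (ii) implies (i) when $\alpha$ consists of exactly two atoms.

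## Appendix A

### Size-biasing

*Proof of proposition 1*

Put $M=(\mu(B_1),\ldots,\mu(B_k))$. Splitting $B_j$ into $C$ and $B_j\setminus C$ and differentiating (1) gives, for $u_1,\ldots,u_k>0$,
$$\mathbb E\big[\mu(C)\,e^{-\sum_iu_iM_i}\big]=\alpha(C)\,\psi'(u_j)\,e^{-\sum_i\alpha(B_i)\psi(u_i)} .$$
The set $C$ enters only through the factor $\alpha(C)$. By uniqueness of Laplace transforms,
$$\mathbb E[\mu(C)g(M)]=\frac{\alpha(C)}{\alpha(B_j)}\,\mathbb E[M_j\,g(M)]$$
for all measurable $g\ge0$. Taking $g(M)=f(W)/\sum_iM_i$ gives (2).

The left side of (2) equals $\mathbb E[\mathbf 1\{X_1\in C\}f(W)]$. The case $k=1$, $f=1$ shows that $X_1$ has distribution $P_0$. The general case then identifies the conditional law of $W$ given $X_1$. ∎

## Appendix B

### Characterization of the Dirichlet process

*Proof of theorem 1*

By theorem 1 of Ferguson (1973), a Dirichlet process with parameter $\beta$ has as its posterior the Dirichlet process with parameter $\beta+\sum_{i\le n}\delta_{X_i}$. So (i) implies (ii), and clearly (ii) implies (iii). If the support of $\alpha$ is a single point, (i) holds trivially. It remains to deduce (i) from (iii) when the support has at least three points.

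Take any partition with $k\ge3$ cells. By (iii), there is a point $x$ at which the posterior belongs to $\mathscr P$ and the conclusion of proposition 1 holds. Label the cells so that $x\in B_1$. Let $Y_1,\ldots,Y_k$ be the masses of the cells under a random measure of type (1) whose normalization has this posterior law. They are independent, with $\mathbb E[e^{-uY_i}]=e^{-t_i\phi(u)}$ for some Laplace exponent $\phi$, and
$$\mathbb E\Big[f\Big(\frac{Y}{Y_1+\cdots+Y_k}\Big)\Big]=\frac1{p_1}\,\mathbb E[W_1f(W)]\qquad\text{for all measurable } f\ge0 . \tag{4}$$
Every $W_i$ is almost surely positive, so every $Y_i$ is too, and $t_i>0$.

*Step 1: a constant regression.* Put
$$S=Y_1+Y_2,\qquad Z=Y_3+\cdots+Y_k,\qquad R=\frac{W_3+\cdots+W_k}{W_1+W_2},\qquad c=\frac{p_2}{p_1},$$
and let $0\le r\le1$. Apply (2) to the partition in which $B_1$ and $B_2$ are merged, once with $C=B_1$ and once with $C=B_2$. This gives $\mathbb E[W_2R^r]=c\,\mathbb E[W_1R^r]$. By (4), this says
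$$\mathbb E\Big[\frac{Y_2}{Y_1}\Big(\frac ZS\Big)^r\Big]=c\,\mathbb E\Big[\Big(\frac ZS\Big)^r\Big]. \tag{5}$$
At $r=0$ we get $\mathbb E[Y_2]\,\mathbb E[1/Y_1]=c$, so both factors are finite. Since $\mathbb E[Y_i]=t_i\phi'(0+)$ and $S\ge Y_1$, the quantities $\phi'(0+)$, $\mathbb E[Z]$ and $\mathbb E[1/S]$ are finite as well.

Now $Z$ is independent of $(Y_1,Y_2)$, and it is positive because $k\ge3$. We may therefore cancel $\mathbb E[Z^r]$ in (5):
$$\mathbb E\Big[\frac{Y_2}{Y_1}\,S^{-r}\Big]=c\,\mathbb E[S^{-r}]<\infty,\qquad 0\le r\le1 . \tag{6}$$
Two measures on $(0,\infty)$ coincide if their Mellin transforms are finite and equal on an interval. Hence $\mathbb E[Y_2/Y_1\mid S]=c$.

*Step 2: the Laplace exponent.* It follows that, for $u>0$,
$$\mathbb E\big[Y_2e^{-uY_2}\big]\;\mathbb E\big[Y_1^{-1}e^{-uY_1}\big]=c\,e^{-(t_1+t_2)\phi(u)} .$$
The first factor is $t_2\phi'(u)e^{-t_2\phi(u)}$ and the second is $\int_u^\infty e^{-t_1\phi(v)}dv$. Thus
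$$\int_u^\infty e^{-t_1\phi(v)}\,dv=\frac{c}{t_2}\,\frac{e^{-t_1\phi(u)}}{\phi'(u)} .$$
Differentiating and cancelling the exponential yields
$$(1/\phi')'=t_1-t_2/c .$$
So $1/\phi'$ is affine. As $\phi'$ is positive, strictly decreasing and finite at $0+$, we have $\phi'(u)=b/(\lambda+u)$ for some $b,\lambda>0$. Therefore $\phi(u)=b\log(1+u/\lambda)$, and the $Y_i$ are independent Gamma variables with a common scale.

*Step 3: back to the prior.* The vector $Y/\sum_iY_i$ thus has a Dirichlet density. By (4), the density of $W$ is obtained on multiplying it by $p_1/w_1$, so $W$ is Dirichlet too. Since $\mathbb E[W_i]=p_i$, its parameters are $(\theta p_1,\ldots,\theta p_k)$ for some $\theta>0$.

Up to $\alpha$-null sets, any two partitions have a common refinement with at least three cells. Merging cells of a Dirichlet vector adds their parameters. Hence the conclusion holds for all partitions with one and the same $\theta$, and $\tilde P$ is the Dirichlet process with parameter $\theta P_0$. ∎
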